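# Global Convergence of Sampling-Based Optimization When Convexity Holds Only in Gibbs Measure

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent guarantees for sampling-based optimization quantify nonconvexity by the Gibbs mass lying outside a region of strong convexity. We ask whether mass alone can make global optimization tractable in high dimension. Let $f$ be any measurable function on $\mathbb R^d$ that agrees with an unknown smooth, well-conditioned convex function $h$ outside a set of mass at most $d^{-c}$ under the Gibbs measures of $h$ at all temperatures. For every $c>0$, we reach the minimum of $h$ with polynomially many evaluations of $f$. The exceptional set is unknown and $f$ is arbitrary on it, so it may contain infinite walls and dominant decoy basins. Conversely, exponentially many evaluations are needed if the hypothesis is dropped on one window of temperatures of bounded ratio, or if volume around the minimizer replaces Gibbs mass. Our algorithm anneals the temperature and, at each temperature, uses a ladder of noise levels to correct errors.

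## 1 Introduction

Sampling-based optimization (SBO) methods, such as model predictive path integral control and the cross-entropy method, need only function values and tolerate discontinuous or infinite costs. Yi, Pan, Shi and Qu (2026) study them through a Gaussian smoothing of the Gibbs measure $\propto e^{-f/\lambda}$. They assume that the objective is strongly convex on a ball around its minimizer. Outside the ball they constrain only its Gibbs mass. They also propose annealing the temperature $\lambda$ together with the sampling variance.

The dependence on dimension has remained open. The sample sizes in that work contain unspecified dimension-dependent constants, and the explicit bounds obtained since by Fiedler and Borghi (2026) are exponential in $d$. We therefore ask:

*Does global optimization become polynomial when the nonconvex part of the landscape has small Gibbs mass, whatever its shape? What roles do temperature and noise play?*

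**Contribution.** We first show that the hypotheses of Yi et al. allow no subexponential algorithm, even when the exceptional mass is $e^{-\Omega(d)}$ at all low temperatures (Theorem 4.3).

Our main result is that controlling the mass along the whole cooling path is enough (Theorem 4.5). If $f$ agrees with a well-conditioned convex function outside a set of mass $\epsilon$ at every temperature, then
$$d^{\,O(1+\log d/\log(1/\epsilon))}\,\log^2(1/\delta)$$
evaluations give accuracy $\delta$. This is polynomial for $\epsilon=d^{-c}$, however small $c$ is, and it holds up to $\epsilon=e^{-O(\sqrt{\log d})}$. If the exceptional values are all $+\infty$, we tolerate $\epsilon=1/\mathrm{polylog}(d)$ at cost $d^{O(\log\log d)}$.

The difficulty is that an annealing run takes polynomially many steps, so it can meet the exceptional set many times. One wrong gradient can send it to atypical points, where the hypothesis says nothing. We simulate Langevin dynamics *through* the exceptional set, reading gradients from a nearby shadow path that is steered around it (Theorem 4.4).

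The polynomial has large degree. The result establishes tractability and does not analyze the plain softmax iteration.

## 2 Related Work

**Convergence of SBO.** Fornasier et al. (2026) and Fiedler and Borghi (2026) prove global and semi-global convergence for very general objectives using the Laplace principle. Theorem 4.3 shows that exponential cost is unavoidable in that generality.

**Tractable relaxations of convexity.** Polynomial algorithms are known for functions uniformly close to convex (Belloni et al., 2015; Risteski and Li, 2016) and for star-convex functions (Lee and Valiant, 2016). These hypotheses constrain every point. Analyses of annealing and Langevin dynamics use isoperimetry (Kalai and Vempala, 2006; Raginsky et al., 2017), which our objectives need not have. The $s$-conductance method (Lovász and Simonovits, 1993) discards small sets, but it does not carry a chain across a wall wider than its steps. To our knowledge, no earlier polynomial algorithm tolerates arbitrary values on Gibbs mass $d^{-c}$ for every $c>0$.

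**Inexact oracles.** Robust stochastic optimization corrupts a fraction of the sampled losses (Diakonikolas et al., 2019). Here a fraction of the domain is corrupted, so repeating a query does not help. Cao et al. (2026) show that Langevin dynamics is fragile under score errors that are small on average. Gu et al. (2026) study which error conditions permit sampling. The subpolynomial-query sampler of OpenAI (2026) assumes an exact oracle and a known minimizer.

**Techniques.** Moving a random input online into a testable event is the computational concentration of Etesami, Mahloujifar and Mahmoody (2020). Its Gaussian counterpart is Föllmer's drift (see Lehec, 2013). Lemma 3.1 is a variant made exact by a pseudo-marginal step (Andrieu and Roberts, 2009). We also use forward and backward martingales (Lyons and Zheng, 1988; Naor et al., 2006), coupling by change of drift (Arnaudon et al., 2006), and majority voting (von Neumann, 1956). The new ingredient is the recursion over noise levels in Algorithm 1.

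## 3 Problem Formulation and Preliminaries

We minimize a measurable $f:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ from exact function values. The softmax update of SBO draws $y_i\sim\mathcal N(x,tI)$ and returns
$$x^+=\frac{\sum_i y_i\,e^{-f(y_i)/\lambda}}{\sum_i e^{-f(y_i)/\lambda}}. \tag{1}$$

**Roadmap.** Section 3.1 turns (1) into a steering procedure. Section 4 gives the assumptions, the lower bound, and the results at fixed and varying temperature. Proofs are in the appendix.

### 3.1 Preliminaries: the softmax update as steering

Let $\xi$ be a random seed and let $z_0,\dots,z_{m-1}$ be independent $\mathcal N(0,I_d)$ increments. Let $A$ be a testable event determined by them. A *completion* of a prefix draws the remaining variables afresh, and *succeeds* if the result lies in $A$. A *search* draws completions until one succeeds.

The procedure STEER reads the increments one at a time and outputs modified ones. It first searches from the empty prefix and keeps the successful seed $\xi'$. Given the prefix $(\xi',z'_0,\dots,z'_{k-1})$ and the input $z_k$, it proceeds as follows.

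1. Search from the prefix, and let $z^\circ$ be the next increment of the successful completion.
2. Let $J^\circ$ be one plus the number of successes in $N-1$ completions of the prefix extended by $z^\circ$.
3. Let $J$ be the number of successes in $N$ completions of the prefix extended by $z_k$.
4. Output $z'_k=z_k$ with probability $\min\{1,J/J^\circ\}$, and otherwise output $z'_k=z^\circ$.

A search needing more than $N$ trials is a *timeout*. Our algorithms use the *capped* version. At a timeout it stops steering, draws a fresh seed if it has none, and returns the remaining inputs unchanged.

**Lemma 3.1 (Steering).** *Let $u=\Pr(A)>0$ and $N\ge m$. The output of uncapped STEER has the law of $(\xi,z)$ conditioned on $A$. Moreover, for an absolute constant $C$,*
$$u\Pr(\text{timeout})\le\frac{m+1}{N},\qquad u\,\mathbb E\max_k\Big|\sum_{l\le k}(z'_l-z_l)\Big|^2\le Cm\,(1-u+d\,m^{-1/4}).$$

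The conditional mean of $z'_k$ is the infinite-sample update (1) for the cost that is $0$ on $A$ and $+\infty$ elsewhere. For $m\ge d^4$, the displacement bound does not depend on the dimension.

## 4 Main Results

### 4.1 Assumptions

**Assumption 4.1 (Convex reference).** There is an unknown $h\in C^2(\mathbb R^d)$ with $\alpha I\preceq\nabla^2h\preceq\beta I$ and $\Lambda$-Lipschitz Hessian. Its minimizer satisfies $|x_0-x^*|^2\le t_0d$, where $\mathcal N(x_0,t_0I)$ is the initial proposal.

Write $\kappa=\beta/\alpha$ and $h^*=h(x^*)$. For $\lambda\in(0,\infty]$, define
$$\pi_\lambda(dx)\propto e^{-h(x)/\lambda}\,\mathcal N(x_0,t_0I)(dx).$$

**Assumption 4.2 (Convexity in Gibbs measure).** For the target accuracy $\delta$, put $\lambda_*=\delta/(100\kappa d)$. We assume
$$\pi_\lambda(f\ne h)\le\epsilon\qquad\text{for all }\lambda\in[\lambda_*,\infty].$$

Nothing is assumed about the geometry of $\{f\ne h\}$. The algorithm knows only $\alpha,\beta,\Lambda,x_0,t_0,\epsilon,\delta$.

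Let $n=\lceil\max\{10,\ d,\ 1/\epsilon,\ \Lambda\sqrt{t_0}/\beta\}\rceil$, and let $C_0$ be a large absolute constant. We treat two regimes.

| Regime | Exceptional values | Tolerated mass | Cost $Q$ |
|---|---|---|---|
| A | arbitrary | $\epsilon\le\kappa^{-C_0}e^{-C_0\sqrt{\log n}}$ | $n^{O(\log n/\log(1/\epsilon))}$ |
| B | $+\infty$ | $\epsilon\le(\kappa\log n)^{-C_0}$ | $n^{O(\log\log n)}$ |

### 4.2 Mass and Tractability: The Role of Temperature

**Theorem 4.3 (Lower bound).** *There are absolute constants $c,C>0$ such that, for $d\ge C$, there is a family $(f_v,h_v)$ indexed by unit vectors $v$ with the following properties.*

1. *The function $h_v$ satisfies Assumption 4.1 with $\kappa=3$, $\Lambda\le C$, $x_0=0$ and $t_0=1$. The function $f_v$ is smooth, has global minimizer $v$, and equals $h_v=\frac12|x-v|^2-\frac12$ on $\{|x-v|\le\frac12\}$.*
2. *For $\lambda\le c/d$ and $r\ge\frac12$, the measure $\propto e^{-f_v/\lambda}$ gives mass at most $e^{-r^2/(16\lambda)}$ to $\{|x-v|\ge r\}$.*
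3. *The set $\{f_v\ne h_v\}$ has mass at most $e^{-cd}$ under every $\pi_\lambda$ with $\lambda\notin[c/d,C/d]$, and under every rotation-invariant law centered at $v$.*

*For uniformly random $v$, any algorithm making at most $e^{cd}$ evaluations finds a point with $f_v<\min f_v+\frac12$ with probability at most $e^{-cd}$.*

Properties 1 and 2 are the local convexity and sub-Gaussian hypotheses of Yi et al. Any sample bound under those hypotheses alone must therefore be exponential. Property 3 shows that Assumption 4.2 cannot omit a window of temperatures of bounded ratio. It also shows that volume around the minimizer cannot replace Gibbs mass.

### 4.3 Convergence Analysis with Fixed Temperature

Fix a potential $V$ and a step size $\eta$. For drifts $b_k$ computed from the past, consider
$$\omega_{k+1}=\omega_k-\eta b_k+\sqrt{2\eta}\,z_k,\qquad \mathrm{Err}=\eta\sum_k|b_k-\nabla V(\omega_k)|^2. \tag{2}$$
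The next theorem does not require convexity.

**Theorem 4.4 (Langevin dynamics from a corrupted potential).** *Let $n\ge\max\{10,d,1/\epsilon\}$ be an integer. Let $V$ have $\|\nabla^2V\|\le1$ and $n$-Lipschitz Hessian, and let $\pi\propto e^{-V}$ be a probability measure. Suppose $\pi(F\ne V)\le\epsilon$, and that $F$ and $\epsilon$ are in regime A or B with $\kappa$ replaced by $1$.*

*There is a step size $\eta\le n^{-15}$, with $1/\eta$ an integer, and a randomized rule for the drifts with the following property. For every integer $T\ge1$, running (2) from $\omega_0\sim\pi$ for $T/\eta$ steps uses at most $TQ$ evaluations of $F$ and gives*
$$\mathbb E\min\{1,\mathrm{Err}\}\le T\epsilon^{1/3}.$$

**Algorithm Design.** A *scheme* of duration $\tau=m\eta$ reads a path $\omega_0,\dots,\omega_m$ and a random seed. It outputs a drift $b_k$ after reading $\omega_k$, and applies a test at the end. The path is *accepted* if it passes the test and its time reversal passes the test with a second, independent seed. A *rollout* from $x$ draws both seeds, generates (2) from $\omega_0=x$, and reports whether the path is accepted.

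We build schemes of durations $\tau_0<\dots<\tau_L$, specified in Appendix C.2. Let $G$ and $H$ be the finite-difference estimates of $\nabla V$ and $\nabla^2V$ from Lemma C.1. Level $0$ uses $b_k=G(\omega_0)$. With $x,y$ the endpoints of the path, its test is
$$\|H(x)\|\le2,\qquad |y-x|^2\le n^2\tau_0,\qquad |G(y)-G(x)-H(x)(y-x)|\le n^3\tau_0. \tag{3}$$

> **Algorithm 1: level $j+1$ from level $j$.** The input is a path $\omega$ of duration $\tau_{j+1}=M\tau_j$.
>
> 1. *Gate.* Run one level-$j$ rollout from $\omega_0$. The gate is open if it is accepted.
> 2. *Shadow.* Set $Y_0=\omega_0$ and split time into $M$ blocks of duration $\tau_j$. In each block, start STEER for the event that a level-$j$ rollout from the current point of $Y$ is accepted. This supplies the level-$j$ seeds. At each step $k$:
>    - output as $b_k$ the level-$j$ drift along the current block of $Y$;
>    - read $z_k=(\omega_{k+1}-\omega_k+\eta b_k)/\sqrt{2\eta}$ and steer it to $z'_k$;
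>    - set $Y_{k+1}=Y_k-\eta b_k+\sqrt{2\eta}\,z'_k$.
> 3. *Test.* Pass if the gate is open and $|G(\omega_{\rm end})-G(Y_{\rm end})|\le|\omega_{\rm end}-Y_{\rm end}|+2\tau_0$.

Simply concatenating $M$ blocks could multiply the rejection probability by $M$. The shadow is instead steered into acceptance in every block, so rejections arise only at the two ends. Because acceptance is symmetric in time, the shadow is close to a stationary reversible chain. This keeps it typical and limits the growth of errors that pass the tests.

### 4.4 Convergence Analysis with Varying Temperature

At temperature $\lambda$, put $t_\lambda=(1/t_0+\beta/\lambda)^{-1}$. In the coordinate $x/\sqrt{t_\lambda}$, apply Theorem 4.4 to
$$V=\frac{h(x)}\lambda+\frac{|x-x_0|^2}{2t_0},\qquad F=\frac{f(x)}\lambda+\frac{|x-x_0|^2}{2t_0}. \tag{4}$$
For three vectors, let $\mathrm{vote}$ return a member of a closest pair.

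> **Algorithm 2: dual annealing with voting.** Set
> $$K=\lceil1000\kappa\sqrt d\log(1+\alpha t_0/\lambda_*)\rceil,\quad P=\lceil400\log(100K)\rceil,\quad T=\lceil2\kappa\log n\rceil+1.$$
> Choose $\infty=\lambda_0>\dots>\lambda_K=\lambda_*$ so that $1/t_0+\alpha/\lambda_s$ is geometric in $s$. Draw $P$ points from $\mathcal N(x_0,t_0I)$. For $s=1,\dots,K$, create $P$ new points independently, as follows.
>
> 1. Pick three parents uniformly, with replacement, from the previous population.
> 2. From each, run Theorem 4.4 at temperature $\lambda_s$ for time $T$, using the same increments $z_k$ for all three.
> 3. Start a fourth path at time $T-1$ from the vote of the three positions. Continue it by (2) with the same increments and the vote of the three drifts. Its endpoint is the new point.
>
> Output the first point $\hat x$ of the last population.

**Theorem 4.5 (Global convergence).** *Under Assumptions 4.1 and 4.2, in regime A or B, Algorithm 2 uses at most $Q\log^2(2+\beta t_0d/\delta)$ evaluations and arithmetic operations. The law of $\hat x$ is within total variation $0.02$ of $\pi_{\lambda_*}$. With probability at least $0.9$,*
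$$f(\hat x)=h(\hat x)\le h^*+\delta .$$
*In particular, if $f\ge h^*$ everywhere, then $f(\hat x)\le\inf f+\delta$ with this probability.*

Some condition like $f\ge h^*$ is needed for the last statement, since $f$ could be lowered on a null set.

### 4.5 Implications for Score-Based Sampling

Function values enter only through Lemma C.1. Its proof also applies to a gradient oracle, using medians of gradients and of their first differences. Theorem 4.5 therefore gives a sampler for $\pi_{\lambda_*}$ from gradients of $h$ that are exact with probability $1-d^{-c}$ at each temperature. No moment bound on their errors is needed.

## 5 Examples

Take $h=\frac12|x|^2$, $t_0=1$ and $x_0=\sqrt d\,e_1$. Then $\pi_\lambda=\mathcal N(sx_0,sI)$ with $s=\lambda/(1+\lambda)$. For large $d$, each of the following changes lies in the polynomial regime.

**Walls.** Let $x'=(x_2,\dots,x_d)$. Set $f=+\infty$ wherever $|x_i|\le d^{-0.52}|x'|$ for one of $k=\lfloor d^{0.01}\rfloor$ chosen coordinates $i\ge2$. The exceptional mass is $O(d^{-0.01})$, and the feasible set has $2^k$ components.

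**A dominant decoy.** Set $f=1$ on the ball of radius $\sqrt d/2$ around $-x_0$. The exceptional mass is at most $e^{-d/8}$. Yet at a small constant temperature, this ball carries all but an exponentially small part of the Gibbs measure of $f$ itself.

## 6 Conclusion and Future Work

Gibbs mass is a sufficient measure of nonconvexity for polynomial-time optimization when it is controlled along the cooling path. Temperature annealing keeps the iterates where the hypothesis applies, and the ladder of noise levels carries them across the exceptional set. We do not know whether a constant mass can be tolerated, or whether the degree of the polynomial must grow as $c\to0$.

# Appendix

## A Notation

The letter $C$ denotes absolute constants, independent of $C_0$, and $a\wedge b=\min\{a,b\}$. Taking $C_0$ large makes $\epsilon$ smaller than any given absolute constant.

For finite measures, let $\mathrm{Hel}^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. The metric $\mathrm{Hel}$ decreases under restriction and marginalization. For probability measures, $\mathrm{TV}^2\le\mathrm{Hel}^2\le\mathrm{KL}$. For $0\le g\le1$,
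$$\int g\,d\mu\le2\int g\,d\nu+2\,\mathrm{Hel}^2(\mu,\nu). \tag{5}$$

For a scheme, $\mathbb Q_x$ is the joint law of the path and seeds in a rollout from $x$. Under $\mathbb P_x$, the path is instead the diffusion $dX=-\nabla V(X)\,ds+\sqrt2\,dB$ from $x$, observed at times $k\eta$, and the seeds are independent of it. We write $\mathbb P,\mathbb Q$ for the averages over $x\sim\pi$. The stationary diffusion is reversible and satisfies the standard bounds
$$\mathbb E_\pi\nabla V=0,\qquad\mathbb E_\pi|\nabla V|^2\le d,\qquad\mathbb E|X_s-X_0|^2\le2ds. \tag{6}$$

### A.1 Important Inequalities

The first lemma is a form of the classical Hellinger process bound (Jacod and Shiryaev, 2003).

**Lemma A.1.** *Let $\mu,\nu$ be laws of a finite sequence, with one-step conditional laws $\mu_i,\nu_i$. Put $s_i=\mathrm{Hel}^2(\mu_i,\nu_i)$. Then $\mathrm{Hel}^2(\mu,\nu)\le C\,\mathbb E_\mu[1\wedge\sum_is_i]$.*

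*Proof.* Let $\ell_i$ be the square root of the density of the absolutely continuous part of $\nu_i$ with respect to $\mu_i$. Put $Z_k=\prod_{i\le k}\ell_i$. Given the past, $\mathbb E_\mu(\ell_i-1)=-s_i/2$ and $\mathbb E_\mu(\ell_i-1)^2\le s_i$. For all $z,\ell\ge0$,
$$e^{1-z\ell}-e^{1-z}\le-ze^{1-z}(\ell-1)+C(\ell-1)^2.$$
This follows from Taylor's theorem when $\ell\ge\frac12$, and from boundedness when $\ell<\frac12$. Since $ze^{1-z}\le1$, the $i$th increment of $e^{1-Z_i}$ has conditional mean at most $Cs_i$.

Stop just before the predictable sum $\sum s_i$ exceeds $1$. If it does exceed $1$, use $e^{1-Z_{\rm end}}\le e$. This gives
$$\tfrac12\mathrm{Hel}^2(\mu,\nu)=1-\mathbb E_\mu Z_{\rm end}\le\mathbb E_\mu e^{1-Z_{\rm end}}-1\le C\,\mathbb E_\mu\Big[1\wedge\sum_is_i\Big].\qquad\square$$

**Lemma A.2.** *For any scheme of duration $\tau$, and any event $\Gamma$ determined by $\omega_0$ and the seeds,*
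$$\mathrm{Hel}^2(1_\Gamma\mathbb P,1_\Gamma\mathbb Q)\le C\,\mathbb E_{\mathbb Q}[1_\Gamma(1\wedge\mathrm{Err})]+d\eta\tau.$$

*Proof.* Let $\mathbb U$ be the law with exact drifts $\nabla V(\omega_k)$. Girsanov's theorem and (6) give $\mathrm{KL}(\mathbb P\|\mathbb U)\le d\eta\tau/4$. The Gaussian steps of $\mathbb Q$ and $\mathbb U$ have squared Hellinger distance at most $\eta|b_k-\nabla V(\omega_k)|^2/4$. Apply Lemma A.1 given $\omega_0$ and the seeds, integrate over $\Gamma$, and use the triangle inequality. $\square$

**Lemma A.3** (Lyons and Zheng, 1988; Naor et al., 2006). *For a chain $(y_i)$ started from a finite reversible measure, and bounded $\psi$,*
$$\mathbb E\max_{i\le M}|\psi(y_i)-\psi(y_0)|^2\le CM\,\mathbb E|\psi(y_1)-\psi(y_0)|^2.$$

*Proof.* Normalize the measure and let $\mathsf K$ be the kernel. Write
$$\psi(y_{l+1})-\psi(y_{l-1})=[\psi(y_{l+1})-\mathsf K\psi(y_l)]-[\psi(y_{l-1})-\mathsf K\psi(y_l)].$$
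The brackets are martingale differences for the chain and for its reversal. Each has second moment at most $\mathbb E|\psi(y_1)-\psi(y_0)|^2$. Summing over odd $l$ and applying Doob's inequality handles even $i$. For odd $i$, add one increment and bound the largest squared increment by the sum of all of them. $\square$

**Lemma A.4.** *Under Assumption 4.1, put $a(\lambda)=1/t_0+\alpha/\lambda$. Then*
$$\mathbb E_{\pi_\lambda}|x-x^*|^2\le\frac{3d}{a(\lambda)},\qquad\mathrm{TV}(\pi_\lambda,\pi_{\lambda'})\le\kappa\sqrt d\,\Big|\log\frac{a(\lambda)}{a(\lambda')}\Big|.$$

*Proof.* The potential $W$ of $\pi_\lambda$ is $a$-strongly convex, and $|\nabla W(x^*)|^2\le d/t_0\le da$. Put $r^2=\mathbb E|x-x^*|^2$. Integration by parts gives
$$d=\mathbb E\langle\nabla W(x),x-x^*\rangle\ge ar^2-\sqrt{da}\,r,$$
so $r^2\le3d/a$. The Poincaré inequality then gives $\mathrm{Var}_{\pi_\lambda}(h)\le3\beta^2d/a^2$. As a function of $1/\lambda$, the measure $\pi_\lambda$ moves in total variation at speed at most $\frac12\sqrt{\mathrm{Var}(h)}\le\beta\sqrt d/a$. Integrating proves the second bound. $\square$

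## B Landscape Analysis

### Proof of Theorem 4.3

**Step 1: Construction.** Let $\chi$ be a dilation of a fixed smooth cutoff with values in $[0,1]$, equal to $1$ on $\{|x|\le R\}$ and to $0$ on $\{|x|\ge2R\}$. Let $\sigma$ be smooth, with $\sigma(s)=0$ for $s\le\frac14$, $\sigma(s)=s$ for $s\ge\frac12$, and $0\le\sigma(s)\le s$ for $s\ge0$. Define
$$h_v=\tfrac12|x|^2-\chi(x)\langle v,x\rangle,\qquad f_v=\tfrac12|x|^2-\chi(x)\,\sigma(\langle v,x\rangle).$$

The Hessian of $\chi(x)\langle v,x\rangle$ is $O(1/R)$. Fix an absolute $R\ge4$ such that $\frac12I\preceq\nabla^2h_v\preceq\frac32I$. Then $h_v$ has minimum $-\frac12$, attained at $v$.

We have $f_v\ge h_v$ where $\langle v,x\rangle\ge0$, and $f_v=\frac12|x|^2$ elsewhere. Since $f_v$ also has bounded Hessian,
$$\tfrac14|x-v|^2\le f_v(x)+\tfrac12\le C|x-v|^2.$$
Property 1 follows. The mass in property 2 is at most $(8C)^{d/2}e^{-r^2/(8\lambda)}$, which proves that property for small $c$.

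**Step 2: The exceptional set.** It lies in $\mathcal B=\{|x|\le2R,\ \langle v,x\rangle<\frac12\}$. Seen from $v$, its directions have inner product at most $-1/(4R+2)$ with $v$. They lie in a spherical cap of exponentially small measure, which handles rotation-invariant laws.

If $\lambda\le c/d$, Lemma A.4 gives $\mathbb E_{\pi_\lambda}|x-v|\le\frac14$. Concentration for strongly log-concave measures then gives $\pi_\lambda(\mathcal B)\le e^{-a(\lambda)/32}\le e^{-cd}$.

If $\lambda\ge C/d$, the density of $\pi_\lambda$ is at most $(b/2\pi)^{d/2}$, where $b=1+3/(2\lambda)$. The ball of radius $2R$ has volume at most $(8\pi eR^2/d)^{d/2}$. Hence $\pi_\lambda(\mathcal B)\le(4eR^2b/d)^{d/2}\le e^{-d}$ when $C$ and $d$ are large.

**Step 3: Queries.** Run the algorithm on $\frac12|x|^2$, counting its output as a query. These queries are independent of $v$. Each satisfies both $|x|\le2R$ and $\langle v,x\rangle\ge\frac14$ with probability at most $e^{-d/(128R^2)}$. If none does, the run on $f_v$ is identical and its output has $f_v\ge0$. A union bound finishes the proof. $\square$

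## C Convergence Analysis

### C.1 Proof of Lemma 3.1

**Step 1: The output law.** Condition on the past at step $k$. Let $q(z)$ be the success probability when the next increment is $z$, and let $\bar q$ be its mean under $\gamma=\mathcal N(0,I)$.

The law of $(z^\circ,J^\circ)$ is the law of $(z_k,J)$ reweighted by $J/(N\bar q)$. The last line of STEER is an independence Metropolis step, which preserves this law. So $z'_k$ has law $q\gamma/\bar q$. By induction, the output has the conditional law given $A$.

**Step 2: Timeouts.** The output prefix has density $\bar q/u$ with respect to its unconditioned law. Thus $\mathbb E[1/\bar q]\le1/u$. Each of the $m+1$ searches times out with conditional probability $(1-\bar q)^N\le1/(N\bar q)$. Summing proves the first bound.

**Step 3: The predictable displacement.** Let $I_k=\mathrm{KL}(q\gamma/\bar q\,\|\,\gamma)$. The chain rule gives $\sum_k\mathbb EI_k\le\log(1/u)$. The conditional mean $\mu_k$ of $z'_k-z_k$ is the mean of $q\gamma/\bar q$, so $|\mu_k|^2\le2I_k$. Therefore
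$$u\,\mathbb E\Big(\sum_k|\mu_k|\Big)^2\le2mu\log(1/u)\le2m(1-u).$$

**Step 4: The martingale displacement.** Let $J_1,J_2$ be conditionally independent copies of $J$. By Pinsker's inequality and the binomial variance, the conditional probability of replacing $z_k$ is
$$\frac{\mathbb E(J_1-J_2)_+}{N\bar q}\le\frac{\mathbb E|J-N\bar q|}{N\bar q}\le\sqrt{2I_k}+(N\bar q)^{-1/2}.$$
Its average over $k$ and the past is at most $3(mu)^{-1/2}$.

The marginal law of $z'_k$ is at most $\gamma/u$, so $\mathbb E|z'_k-z_k|^4\le Cd^2/u$. By Cauchy–Schwarz,
$$\sum_k\mathbb E|z'_k-z_k|^2\le Cd\,m^{3/4}u^{-3/4}.$$
Apply Doob's inequality to $\sum_k(z'_k-z_k-\mu_k)$, multiply by $u$, and combine with Step 3. $\square$

### C.2 Parameters and Zeroth-Order Derivative Bounds

In regime A, let $M=\lceil\epsilon^{-1/20}\rceil$. Let $L$ be the least integer with $M^L\ge n^7$, and put $\tau_j=M^{j-L-2}$. Then $L=O(\log n/\log(1/\epsilon))$.

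In regime B, let $L$ be the least integer with $2^{2^L}\ge n^7$, and put $\tau_j=2^{-2^{L-j}}$. Then $L=O(\log\log n)$, and the step from level $j$ uses $M=1/\tau_{j+1}$.

In both regimes $n^{-14}\le\tau_0\le n^{-7}$. Set $\eta=\tau_0/n^8$ and $N=n^2/\eta$. For any absolute constant $C_1$, taking $C_0$ large ensures
$$C_1^{L+1}\le\epsilon^{-1/20}. \tag{7}$$

**Lemma C.1.** *There are random functions $G,H$, each evaluated with $O(d^2\log n)$ values of $F$, such that with probability at least $1-\epsilon$ the set*
$$S=\{x:\ |G(x)-\nabla V(x)|\le\tau_0,\ \|H(x)-\nabla^2V(x)\|\le\tau_0\}$$
*satisfies $\pi(S^c)\le41\epsilon$.*

*Proof.* Put $s=\tau_0/n^3$. Draw $\lceil50\log n\rceil$ offsets $w\sim\mathcal N(0,s^2I)$ and keep them fixed. Each entry of $G(x)$ or $H(x)$ is the median, over the offsets, of the corresponding first or second forward difference quotient of $F$ at $x+w$, with step $s/100$. Infinite values are replaced by $0$.

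Call a difference *valid* if $|w|\le10s\sqrt d$ and $F=V$ at its at most four points. A valid difference has error at most $11ns\sqrt d\le\tau_0/d$.

Let $p(x)=\Pr_w(F(x+w)\ne V(x+w))$. Smoothness and (6) give $\mathrm{KL}(\pi\|\pi(\cdot+w))\le|w|^2/2$. Pinsker's inequality then gives $\mathbb E_\pi p\le2\epsilon$, so $\pi(p>1/20)\le40\epsilon$.

The law of each evaluation point is within total variation $0.01$ of the law of $x+w$. If $p(x)\le1/20$, a difference is therefore invalid with probability at most $4(0.06)+0.01=1/4$. By Hoeffding's inequality, every entry has a majority of valid differences except with probability $\epsilon^2$. Integrating over $x$ and applying Markov's inequality completes the proof. $\square$

### C.3 Proof of Theorem 4.4

Fix $G,H$ with $\pi(S^c)\le41\epsilon$. Steps 1–5 treat regime A.

**Step 1: The invariants.** Define
$$e(x)=G(x)-\nabla V(x),\qquad\psi_j=1\wedge4^j|e|^2,\qquad\mathcal T_j=\{\psi_j<1\}.$$
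Since $\tau_0<2^{-L}$, every $\mathcal T_j$ contains $S$. As an event, $\mathcal T_j$ means $\omega_0\in\mathcal T_j$.

For an absolute constant $C_1\ge41$, put $\theta_j=C_1^{j+1}\epsilon$ and $\zeta_j=4^jM\theta_j$. Then $\pi(S^c)\le\theta_j$, and (7) gives
$$\zeta_j\tau_L\le\theta_j. \tag{8}$$

Let $A$ be the acceptance event. We prove by induction that level $j$ satisfies the following four bounds.

- **(a)** $\mathbb P(A^c)+\mathbb Q(A^c)\le\theta_j$.
- **(b)** $\mathrm{Hel}^2(1_{A\cap\mathcal T_j}\mathbb P,\ 1_{A\cap\mathcal T_j}\mathbb Q)\le\zeta_j\tau_j$.
- **(c)** $\mathbb E_{\mathbb Q}[1_{A\cap\mathcal T_j}(1\wedge\mathrm{Err})]\le\zeta_j\tau_j$.
- **(d)** $\mathbb E_{\mathbb P}[1_A|\psi_j(\omega_{\rm end})-\psi_j(\omega_0)|^2]\le\zeta_j\tau_j$.

All constants $C$ below are independent of $C_1$.

Reversing the path and swapping the seeds preserves both $\mathbb P$ and $A$. This has two consequences. First, $\mathbb P(A^c)$ is at most twice the probability that the forward test fails. Second, it suffices to prove (d) on $A\cap\mathcal T_j$, at the cost of a factor two, because the integrand vanishes unless an endpoint lies in $\mathcal T_j$.

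**Step 2: Level zero.** Write $\tau=\tau_0$. Girsanov's theorem and (6) give
$$\mathrm{Hel}^2(1_{\mathcal T_0}\mathbb P,1_{\mathcal T_0}\mathbb Q)\le\tfrac14\,\mathbb E\Big[1_{\mathcal T_0}\int_0^\tau|G(X_0)-\nabla V(X_s)|^2ds\Big]\le C(\epsilon\tau+d\tau^2)\le C\epsilon\tau.$$
The same calculation gives $\mathbb E_{\mathbb P}[1_{\mathcal T_0}\mathrm{Err}]\le C\epsilon\tau$. With (5), these prove (b) and (c).

By Taylor's theorem, the test (3) passes if $x,y\in S$ and $|y-x|^2\le n^2\tau$. Hence $\mathbb P(A^c)\le C\epsilon$ by (6). Applying (5) on $\mathcal T_0$ gives $\mathbb Q(A^c)\le C\epsilon$, which proves (a).

On $A\cap\mathcal T_0$ we have $e(y)=e(x)+B(y-x)+r$, where $B=H(x)-\nabla^2V(x)$, $\|B\|\le3$ and $|r|\le2n^3\tau$. Put $w(x)=B^\top e(x)$ when $x\in\mathcal T_0$ and $\|H(x)\|\le2$, and put $w(x)=0$ otherwise. On that event,
$$|\psi_0(y)-\psi_0(x)|\le2|\langle w(x),y-x\rangle|+Cn^3\tau.$$
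Here $|w|\le3$ and $\mathbb E_\pi|w|^2\le C\epsilon$. Splitting $y-x$ into its Brownian and drift parts gives
$$\mathbb E_{\mathbb P}\langle w(x),y-x\rangle^2\le C(\epsilon\tau+d\tau^2).$$
Since $n^6\tau\le\epsilon$, this proves (d).

**Step 3: The shadow is nearly stationary.** Assume (a)–(d) at level $j$. We drop the index $j$ and use primes for level $j+1$, so $\tau'=M\tau$. Put
$$u(x)=\mathbb P_x(A),\qquad\hat u(x)=\mathbb Q_x(A),\qquad\rho(x)=\mathrm{Hel}^2(1_A\mathbb P_x,1_A\mathbb Q_x).$$
Let $\mathsf K_x$ and $\hat{\mathsf K}_x$ be the laws of the endpoint under $\mathbb P_x(\cdot\mid A)$ and $\mathbb Q_x(\cdot\mid A)$. When the conditioning event is null, use the unconditioned law.

For vectors in a Hilbert space, $|a|\cdot\big|a/|a|-b/|b|\big|\le2|a-b|$. Applying this to square-root densities, and using (b), gives
$$(\sqrt u-\sqrt{\hat u})^2\le\rho,\qquad u\,\mathrm{Hel}^2(\mathsf K_x,\hat{\mathsf K}_x)\le4\rho,\qquad\int_{\mathcal T}\rho\,d\pi\le\zeta\tau. \tag{9}$$
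The middle bound is immediate if $u$ or $\hat u$ vanishes.

Let $\Gamma$ be the event that the gate is open and $\omega_0\in\mathcal T'$. Note that $A'\cap\mathcal T'\subset\Gamma$. For now use uncapped steering. A block that starts where $\hat u=0$ is left unsteered and counts as a timeout.

Under $\mathbb Q'$, the inputs $z_k$ are independent standard Gaussians. By Lemma 3.1, under $1_\Gamma\mathbb Q'$ the block endpoints $y_0,\dots,y_M$ of the shadow form a Markov chain with initial measure $1_{\mathcal T'}\hat u\pi$ and kernel $\hat{\mathsf K}$. Call its law $\hat\nu$. Let $\nu$ be the law with initial measure $1_{\mathcal T'}u\pi$ and kernel $\mathsf K$.

The time symmetry of $1_A\mathbb P$ makes $\mathsf K$ reversible for $u\pi$. Thus $\nu$ is dominated by a stationary reversible chain, and each of its marginals is at most $u\pi$. Lemma A.3 and (d) give
$$\mathbb E_\nu\max_i|\psi(y_i)-\psi(y_0)|^2\le C\zeta\tau'. \tag{10}$$
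On $\mathcal T'$ we have $\psi<\frac14$. So the chain leaves $\mathcal T$ with $\nu$-measure at most $C\zeta\tau'$. Hence, for every $g\ge0$,
$$\mathbb E_\nu\Big[1\wedge\sum_{i<M}g(y_i)\Big]\le C\zeta\tau'+M\int_{\mathcal T}ug\,d\pi. \tag{11}$$

Apply Lemma A.1 given $y_0$, and use (11) with $g(x)=\mathrm{Hel}^2(\mathsf K_x,\hat{\mathsf K}_x)$. Then change the initial measure from $1_{\mathcal T'}u\pi$ to $1_{\mathcal T'}\hat u\pi$. By (9),
$$\mathrm{Hel}^2(\nu,\hat\nu)\le C\zeta\tau'. \tag{12}$$

**Step 4: Summing errors over blocks.** Let $W_i\ge0$ be a fixed function of the data in block $i$. Let $g(x)$ be the conditional mean of $1\wedge W_i$ given $y_i=x$. Stopping before $\sum_ig(y_i)$ exceeds $1$ shows that
$$\mathbb E_{\mathbb Q'}\Big[1_\Gamma\Big(1\wedge\sum_iW_i\Big)\Big]\le2\,\mathbb E_{\hat\nu}\Big[1\wedge\sum_ig(y_i)\Big].$$
Using (5), (11), (12) and $u\le2\hat u+2\rho$, we obtain
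$$\mathbb E_{\mathbb Q'}\Big[1_\Gamma\Big(1\wedge\sum_iW_i\Big)\Big]\le C\zeta\tau'+CM\int_{\mathcal T}\hat ug\,d\pi. \tag{13}$$

Let $\mathrm{Err}_i$ be the drift error along block $i$ of the shadow. Let $D_i$ be the largest norm of a partial sum of $\sqrt{2\eta}\,(z'_k-z_k)$ within that block. The integral in (13) is at most $C\zeta\tau$ for each of the following choices.

- If $W_i$ is the timeout indicator, Lemma 3.1 gives $\hat ug\le2\tau/n^2\le\epsilon\tau$.
- If $W_i=\mathrm{Err}_i$, the bound is (c).
- If $W_i=4^jMD_i^2$, Lemma 3.1 and $\tau/\eta\ge n^8$ give $\hat ug\le C4^jM\tau(1-\hat u+\epsilon)$. By (a), its integral is at most $C4^jM\theta\tau=C\zeta\tau$.

The distance $D=\max_k|Y_k-\omega_k|$ satisfies $D^2\le M\sum_iD_i^2$. Therefore
$$\mathbb E_{\mathbb Q'}\Big[1_\Gamma\Big(1\wedge\Big(1_{\rm timeout}+\sum_i\mathrm{Err}_i+4^jD^2\Big)\Big)\Big]\le C\zeta\tau'. \tag{14}$$
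The capped and uncapped versions agree until the first timeout. So (14) also holds for the capped version, and expectations on $\Gamma$ of $[0,1]$-valued quantities differ between the versions by at most $C\zeta\tau'$. We now return to the capped version.

**Step 5: The invariants at the next level.** Since $\nabla V$ is $1$-Lipschitz,
$$\mathrm{Err}'\le2\sum_i\mathrm{Err}_i+2\tau'D^2.$$
By (14), Lemma A.2 and $d\eta\le\epsilon$,
$$\mathbb E_{\mathbb Q'}[1_\Gamma(1\wedge\mathrm{Err}')]+\mathrm{Hel}^2(1_\Gamma\mathbb P',1_\Gamma\mathbb Q')\le C\zeta\tau'. \tag{15}$$
This bounds the left sides of (b) and (c) by $C\zeta\tau'$.

For (d), the test implies $|e(\omega_{\rm end})-e(y_M)|\le2D+2\tau_0$. Also $\psi'=1\wedge4\psi$, and $\psi'$ is $2^{j+2}$-Lipschitz as a function of $|e|$. So on $A'\cap\mathcal T'$,
$$|\psi'(\omega_{\rm end})-\psi'(\omega_0)|^2\le32|\psi(y_M)-\psi(y_0)|^2+C(1\wedge4^jD^2)+C4^j\tau_0^2.$$
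By (5), (10), (12) and (14), the integral over this event under $\mathbb Q'$ is at most $C\zeta\tau'$. By (5) and (15), the same holds under $\mathbb P'$.

For (a), the event $\Gamma^c$ has probability at most $2\theta$ under either law. On $\Gamma$, the forward test passes whenever $y_M$ and $\omega_{\rm end}$ both lie in $S$. Stationarity gives $\mathbb P'(\omega_{\rm end}\notin S)\le\theta$, and the marginal bound for $\nu$ gives $\nu(y_M\notin S)\le\theta$. Transfer the latter through (12), (14) and (15), and use (8). This gives
$$\mathbb P'(\Gamma,\ y_M\notin S)\le C(\theta+\zeta\tau')\le C\theta.$$
Thus $\mathbb P'(A'^c)\le C\theta$. Applying (5) on $\Gamma$ also gives $\mathbb Q'(A'^c)\le C\theta$.

Choosing $C_1$ larger than these constants closes the induction.

**Step 6: Regime B.** Validity of a difference is now observable, because $F=V$ exactly where $F$ is finite. Compute $G$ from valid differences only. Redefine $S$ as the set where every coordinate has a valid difference, and put $G=0$ outside it. The proof of Lemma C.1 still gives $\pi(S^c)\le41\epsilon$. Now $|e|\le\tau_0$ on $S$, and membership in $S$ is observable.

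At every level, replace the test by the requirement that both endpoints of $\omega$ lie in $S$ and, above level zero, that the gate is open. Take $\psi_j=1_{S^c}$, $\mathcal T_j=S$ and $\zeta_j=\theta_j$. The left side of (d) is then zero, and (8) still holds.

Step 3 and the proofs of (a)–(c) at level zero are unchanged. In Step 4, replace the weight $4^j$ by $\tau'$. Since $M\tau'=1$, the third integral is again at most $C\zeta\tau$. The resulting version of (14) controls $\tau'D^2$, which is all that (15) needs. For (a), the forward test passes on $\Gamma\cap\{\omega_{\rm end}\in S\}$. So the induction closes in regime B as well.

**Step 7: Conclusion.** At level $L$, the invariants and (8) give
$$\mathrm{Hel}^2(\mathbb P,\mathbb Q)\le4\theta_L,\qquad\mathbb E_{\mathbb Q}[1\wedge\mathrm{Err}]\le3\theta_L.$$
Use the level-$L$ drifts on $R=T/\tau_L\le4T\epsilon^{-1/10}$ consecutive blocks, with fresh seeds. Coupling block by block, this run is within total variation $2R\sqrt{\theta_L}$ of the stationary diffusion with independent seeds. Under the latter law, each block has $\mathbb E[1\wedge\mathrm{Err}]\le5\sqrt{\theta_L}$.

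By (7), $\theta_L\le\epsilon^{0.95}$. Including the failure probability of Lemma C.1,
$$\mathbb E[1\wedge\mathrm{Err}]\le7R\sqrt{\theta_L}+\epsilon\le T\epsilon^{1/3}.$$
Each level calls the previous level $O(N/\eta)=n^{O(1)}$ times. The total cost is $Tn^{O(L)}$. $\square$

### C.4 Proof of Theorem 4.5

In the rescaled coordinate, the potential (4) satisfies $\kappa^{-1}I\preceq\nabla^2V\preceq I$. Its Hessian has Lipschitz constant $t_\lambda^{3/2}\Lambda/\lambda\le\Lambda\sqrt{t_0}/\beta\le n$. So Theorem 4.4 applies at every stage. For large $C_0$ we also have $\kappa\le T\le\epsilon^{-1/50}$.

**Step 1: Good parents.** Fix a temperature, and let $\bar x$ minimize $V$. Call $x$ *good* if $|x-\bar x|\le n$ and the run of duration $T$ from $x$ has $\mathbb E[1\wedge\mathrm{Err}]\le\epsilon^{1/4}$. By Markov's inequality,
$$\pi(\text{not good})\le\kappa d/n^2+T\epsilon^{1/12}\le0.001.$$

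**Step 2: Two good parents give a fresh sample.** Suppose the parents $x^1,x^2$ are good, and the third is arbitrary. Let $X^i$ and $b^i$ be their paths and drifts, and let $Z$ be the fourth path. Let $U$ solve (2) with exact gradients and the same increments, from an independent $U_0\sim\pi$. Put
$$r=\sum_{i=1,2}\Big(\sqrt{\mathrm{Err}(X^i)}+n^{-2}|x^i-U_0|\Big).$$
Then $\mathbb E[1\wedge r^2]\le C\epsilon^{1/4}$.

Let $k_0=(T-1)/\eta$, and write $\|a\|^2=\eta\sum_{k_0\le k<T/\eta}|a_k|^2$. The map $x\mapsto x-\eta\nabla V(x)$ is $(1-\eta/\kappa)$-Lipschitz, and $e^{-(T-1)/\kappa}\le n^{-2}$. So for $i=1,2$ and $k\ge k_0$,
$$|X^i_k-U_k|\le\sqrt T\,r,\qquad\|b^i-\nabla V(U)\|\le2\sqrt T\,r.$$

A closest pair among $a^1,a^2,a^3$ contains $a^1$ or $a^2$, and has diameter at most $|a^1-a^2|$. Hence, for every $a$,
$$|\mathrm{vote}(a^1,a^2,a^3)-a|\le2\big(|a^1-a|+|a^2-a|\big).$$
It follows that $|Z_{k_0}-U_{k_0}|\le4\sqrt T\,r$ and $\|\mathrm{vote}(b)-\nabla V(U)\|\le8\sqrt T\,r$.

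Let $\tilde Z$ follow $U$ until step $k_0$, and then use the drift
$$\tilde b_k=\mathrm{vote}(b^1_k,b^2_k,b^3_k)-(Z_{k_0}-U_{k_0}).$$
The remaining duration is $1$, so $\tilde Z$ and $Z$ have the same endpoint. Also $\|\tilde b-\nabla V(U)\|\le12\sqrt T\,r$. This gives $|\tilde Z_k-U_k|\le12\sqrt T\,r$, and therefore $\mathrm{Err}(\tilde Z)\le CTr^2$.

The process $\tilde Z$ starts from $\pi$. Its drifts are functions of its own past and independent seeds, because past increments can be recovered recursively. By Lemma A.2, the law of its endpoint has squared Hellinger distance at most $CT\epsilon^{1/4}+d\eta T$ from $\pi$. So the new point is within total variation $0.001$ of $\pi$.

**Step 3: The population stays good.** By Lemma A.4, consecutive measures $\pi_{\lambda_s}$ differ by at most $0.001$ in total variation.

Suppose at most a fraction $1/20$ of population $s-1$ is not good at temperature $\lambda_s$. A new point then has fewer than two good parents with probability at most $3/400$. Given the old population, the new points are independent, and by Step 2 their common law is within $0.0085$ of $\pi_{\lambda_s}$.

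Each new point therefore fails to be good at $\lambda_{s+1}$ with probability at most $0.0105$. By Hoeffding's inequality, the fraction of such points exceeds $1/20$ with probability at most $e^{-P/400}$. The same bound holds for the initial population, which has exactly the law $\pi_{\lambda_0}$.

All stages thus succeed except with probability $Ke^{-P/400}\le0.01$. The law of $\hat x$ is consequently within $0.02$ of $\pi_{\lambda_*}$.

**Step 4: Accuracy and cost.** By Lemma A.4 and smoothness,
$$\mathbb E_{\pi_{\lambda_*}}h-h^*\le2\kappa d\lambda_*=\delta/50.$$
Hence $f(\hat x)=h(\hat x)\le h^*+\delta$ except with probability $0.02+0.02+\epsilon<0.1$.

The algorithm makes $3PK$ runs, each of cost $Tn^{O(L)}$. Since $3PKT\le n^{O(1)}\log^2(2+\beta t_0d/\delta)$, the cost bound follows. $\square$
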